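# The Price of a Warm Start: Memory–Query Lower Bounds for Dynamic Regret of Strongly Convex and Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Multiple Gradient Descent (OMGD) attains $\mathcal O(\min\{\mathcal P_T,\mathcal S_T,\mathcal V_T\})$ dynamic regret on $\lambda$-strongly convex and $L$-smooth functions, with a number of gradient queries per round that is independent of the horizon. Zhao and Zhang (2021), who proved this bound, remark that such a budget requires starting each round from the previous decision. We determine how much of this warm start is needed. In high dimension $d$, every randomized algorithm that makes $K$ queries per round and carries $M$ bits between rounds has regret $\Omega(\lambda T\,4^{-M/d}\rho^{2K})$, even if the loss never changes. Here $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\kappa=L/\lambda$. For $K\ge4\sqrt\kappa$, this is tight up to an absolute constant on quadratic losses, so *one gradient query is worth $d\log_2(1/\rho)$ bits of memory*. On general losses it is tight up to a constant factor in $K$. The main tool is an oracle lower bound with an exponentially small success probability and an asymptotically optimal exponent.

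## 1 Introduction

An online learner picks decisions $x_1,\dots,x_T$ from a convex set $\mathcal X\subset\mathbb R^d$ and gets access to the loss $f_t$ only after committing to $x_t$. When the losses drift, it is compared with their minimizers $x_t^*$ through the dynamic regret

$$\text{D-Regret}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x_t^*).$$

Bounds on this quantity usually involve one of three measures of drift.

- Path-length (Zinkevich, 2003): $\mathcal P_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|$.
- Squared path-length (Zhang et al., 2017): $\mathcal S_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|^2$.
- Function variation (Besbes et al., 2015): $\mathcal V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|$.

For strongly convex and smooth losses, Mokhtari et al. (2016) obtained regret linear in $\mathcal P_T$. Zhang et al. (2017) introduced OMGD, which takes $K$ gradient steps per round, and added a bound in $\mathcal S_T$. Zhao and Zhang (2021) added the third measure. With interior minimizers and $K=\Theta(\kappa)$, their result reads

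$$\text{D-Regret}_T=\mathcal O\big(1+\min\{\mathcal P_T,\mathcal S_T,\mathcal V_T\}\big).\tag{1}$$

They also prove such a bound for the greedy strategy, which remembers nothing but minimizes each loss exactly. Their Remark 2 states, without proof, that a constant $K$ requires the inner loop to start from $x_t$.

OMGD and the greedy strategy are thus two extremes: one keeps a point of $\mathbb R^d$, and the other spends unlimited queries. In this paper we ask how far (1) can be improved between these extremes. An algorithm need not store a point at all. It could store a sketch of the Hessian, or a short hint that makes its next queries more informative. On the classical worst-case quadratics, such a hint can be $K+1$ times as effective per bit as a stored point (Section 3.3).

We show that no such gain is possible in the worst case. Consider quadratic losses in high dimension with $\mathcal V_T\le V$, and algorithms with $M$ bits of memory and $K\ge4\sqrt\kappa$ queries per round. Up to absolute constants, the minimax dynamic regret is

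$$L+V+\lambda T\,4^{-M/d}\rho^{2K},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{2}$$

It is attained by storing a rounded copy of the last decision. For general losses the same formula holds up to a constant factor in $K$.

The closest earlier results are of three kinds.

- Offline oracle lower bounds cover $M=0$, both for deterministic methods (Nemirovski and Yudin, 1983; Drori and Taylor, 2022) and for randomized ones (Woodworth and Srebro, 2016; Simchowitz, 2018). The tracking lower bound of Madden et al. (2021) allows unlimited memory and vanishes without drift.
- Memory–query tradeoffs (Marsden et al., 2022; Menart et al., 2026) concern Lipschitz objectives and restrict memory at every step. We allow unlimited workspace within a round.
- Recent work on semi-amortized optimization (arXiv:2612.17997) bounds the memory needed when a warm start is refined by $K$ projected gradient steps. We restrict neither what is stored nor how it is used.

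To our knowledge, (2) is the first tight tradeoff between carried bits and gradient queries for unrestricted algorithms.

## 2 Algorithm: OMGD with a Rounded Warm Start

We first specify the algorithms to which the lower bounds apply. An *$(M,K)$-algorithm* knows $d,T,\lambda,L$, the index of the current round, and a random seed drawn independently of the losses. Apart from these, only a state in $\{0,1\}^M$ passes from one round to the next.

In round $t$ the algorithm reads its state and makes at most $K$ adaptive queries $y\mapsto(f_t(y),\nabla f_t(y))$ with $y\in\mathcal X$. It then outputs $x_{t+1}\in\mathcal X$ and a new state. Computation within a round is exact and unrestricted. Decisions have infinite precision, but they cannot be read back in later rounds.

The matching algorithm is OMGD with a faster inner loop and a rounded starting point. Let $\varepsilon=3\cdot2^{-M/d}$. The usual volume bound gives an $\varepsilon$-net of the unit ball with at most $2^M$ points (take $\{0\}$ if $\varepsilon>1$). Let $\mathrm{Round}(x)$ be a net point nearest to the projection of $x$ onto the unit ball.

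> **Algorithm 1** Rounded OMGD
>
> **Require:** an inner solver that makes $K$ queries.
>
> 1. Set $x_1=0$ and store $w_1=\mathrm{Round}(x_1)$.
> 2. For $t=1,\dots,T$:
>    - run the inner solver on $f_t$ from $w_t$, and submit its output as $x_{t+1}$;
>    - store $w_{t+1}=\mathrm{Round}(x_{t+1})$ and erase everything else.

## 3 Dynamic Regret Analysis

Section 3.1 records the guarantee of Algorithm 1. Section 3.2 proves the lower bound, which is our main result, and Section 3.3 compares the two resources. We work throughout under the following assumption.

**Assumption 1.** The set $\mathcal X$ is the Euclidean ball of radius $2$ centered at the origin, and for every $t$:

- $f_t$ is $\lambda$-strongly convex with $L$-Lipschitz gradient on $\mathcal X$, where $\kappa=L/\lambda\ge4$;
- $\|x_t^*\|\le1$.

The gradients are then bounded by $3L$ and vanish at the minimizers, so the hypotheses behind (1) hold.

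### 3.1 Upper Bounds

Rounding adds one term to the known bounds. The proof, in Appendix A, combines standard inner solvers with the arguments of Zhang et al. (2017) and Zhao and Zhang (2021).

**Theorem 1.** *Let Assumption 1 hold and $K\ge4\sqrt\kappa$. With a suitable inner solver, Algorithm 1 satisfies*

$$\text{D-Regret}_T\le\min\begin{cases}L+4\mathcal V_T+18\lambda T\,4^{-M/d}\gamma,\\[2pt] 6L\big(1+\min\{\mathcal S_T,2\mathcal P_T\}\big)+54LT\,4^{-M/d}\gamma,\end{cases}$$

*where $\gamma=4^{-\lfloor K/(4\sqrt\kappa)\rfloor}$. If the losses are quadratic, one can take $\gamma\le729\rho^{2K}$.*

### 3.2 Lower Bounds

The added term is unavoidable, even without drift.

**Theorem 2.** *Let $\kappa\ge4$ and*

$$\sqrt d\ \ge\ 2(K+3)^2\log_2(8\kappa)+4(K+3)\frac Md.\tag{3}$$

*For every $(M,K)$-algorithm there is a quadratic $f$ satisfying Assumption 1 such that, on the sequence $f_1=\dots=f_T=f$,*

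$$\mathbb E[\text{D-Regret}_T]\ \ge\ 10^{-6}\,\lambda T\,4^{-M/d}\rho^{2K}.$$

**Remark 1.** This sequence has $\mathcal P_T=\mathcal S_T=\mathcal V_T=0$. The theorem remains true if the state is written in each round by an adviser who knows $f$ and the seed.

**The hard distribution.** Let $n=\lfloor\sqrt d\rfloor$. For $l=1,\dots,n$, define

$$\theta_l=\frac{(2l-1)\pi}{2n},\qquad \mu_l=1+\rho^2+2\rho\cos\theta_l,\qquad a_l=\frac{\lambda(1+\rho)^2}{\mu_l}.$$

We have $(1-\rho)^2\le\mu_l\le(1+\rho)^2$ and $(1+\rho)^2/(1-\rho)^2=\kappa$, so $a_l\in[\lambda,L]$. Let $\Lambda$ be the diagonal matrix with blocks $a_1I_n,\dots,a_nI_n$, followed by $d-n^2$ entries equal to $\lambda$. Draw a Haar-distributed orthogonal matrix $Q$ and set

$$A=Q^\top\Lambda Q,\qquad f(x)=\tfrac12x^\top Ax-\lambda e_1^\top x.\tag{4}$$

The minimizer $x^*=\lambda A^{-1}e_1$ has norm at most $1$. The answer to a query $v$ is determined by $v$ and $Av$.

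Classical lower bounds put the eigenvalues of $A$ at Chebyshev points, which makes the *maximum* of every residual polynomial large. Memory can repair the error in a few eigendirections, so we need the *geometric mean* to be large. For this reason we put the eigenvalues of $A^{-1}$ at Chebyshev points.

The proof uses three lemmas. The first removes adaptivity. It is a simple form of the block Krylov reduction of Chewi et al. (2023).

**Lemma 1.** *Let a deterministic method make $K$ queries to (4) and output $\hat x$. The matrix $Q$ can be coupled with independent standard Gaussian vectors $g_0,\dots,g_{K+1}\in\mathbb R^d$ so that, almost surely, $Qe_1=g_0/\|g_0\|$ and*

$$Q\hat x\in\operatorname{span}\{\Lambda^jg_i:\ 0\le j\le K,\ 0\le i\le K+1\}.$$

**Proof of Lemma 1.** Let $v_1,\dots,v_K$ be the queries, and put $v_0=e_1$ and $v_{K+1}=\hat x$. We expose $Q$ gradually. A *forward step* at $v$ reveals $Qv$, and a *backward step* at $w$ reveals $Q^\top w$.

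Start with a forward step at $v_0$. For $k=1,\dots,K$, take a forward step at $v_k$ and then a backward step at $\Lambda Qv_k$, which reveals $Av_k$. Finish with a forward step at $v_{K+1}$. The argument of each step is determined by what was revealed before it.

At any time we know the restriction of $Q$ to some subspace $E$, with image $F=QE$. Conditionally on the history, $Q$ restricts to a uniformly random isometry $E^\perp\to F^\perp$. This follows by induction. A uniform isometry maps a fixed unit vector to a uniform unit vector, and given that image it is uniform between the two orthogonal complements. The same holds for its inverse.

We may therefore generate $Q$ as it is exposed. In the forward step at $v_k$, if $v_k\notin E$, map the normalized projection of $v_k$ onto $E^\perp$ to the normalized projection of a fresh Gaussian $g_k$ onto $F^\perp$. If $v_k\in E$, leave $g_k$ unused. Backward steps and the final completion of $Q$ use separate randomness.

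A forward step enlarges $F$ at most by $g_k$. Each of the $K$ backward steps enlarges it at most by a vector of $\Lambda F$. At the end $Q\hat x\in F$, which proves the claim. ∎

The second lemma is a discrete version of Szegő's classical lower bound on the geometric mean of a monic polynomial (see Szegő, 1975). A few nodes must be discarded, because the polynomial may vanish on them.

**Lemma 2.** *Let $m=n-K-1\ge1$. For every monic polynomial $R$ of degree $K+1$ there is a set $I\subset\{1,\dots,n\}$ of size $m$ with*

$$\prod_{l\in I}\frac{|R(\mu_l)|}{\mu_l^K}\ \ge\ \rho^{(K+1)m}\,(8\kappa)^{-K(K+1)}.$$

**Proof of Lemma 2.** Write the roots of $R$ as $1+\rho^2+2\rho\zeta_i$ with $\zeta_i\in\mathbb C$. Let $\cos\phi_i$, with $\phi_i\in[0,\pi]$, be the point of $[-1,1]$ nearest to $\zeta_i$. Then

$$|R(\mu_l)|\ge\rho^{K+1}\prod_{i=1}^{K+1}2|\cos\theta_l-\cos\phi_i|.$$

For each $i$ choose $l_i$ with $|\phi_i-\theta_{l_i}|\le\pi/(2n)$. Let $I$ be any set of size $m$ that avoids every $l_i$. The identity $\cos n\phi=2^{n-1}\prod_{l=1}^n(\cos\phi-\cos\theta_l)$ gives

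$$\prod_{l\ne l_i}2|\cos\theta_l-\cos\phi_i|=\frac{|\sin n(\phi_i-\theta_{l_i})|}{|\cos\phi_i-\cos\theta_{l_i}|}\ge\frac{2n}{\pi}\ge1.$$

The bound extends to $\phi_i=\theta_{l_i}$ by continuity. Restricting this product to $I$ removes $K$ factors, each at most $4$. Hence

$$\prod_{l\in I}|R(\mu_l)|\ge\rho^{(K+1)m}\,4^{-K(K+1)}.$$

Next, $\mu_l=|1+\rho e^{\mathrm i\theta_l}|^2$, and the numbers $e^{\pm\mathrm i\theta_l}$ are the roots of $z^{2n}+1$. Thus $\prod_{l=1}^n\mu_l=1+\rho^{2n}\le2$. Since $\mu_l\ge(1-\rho)^2\ge1/\kappa$, we get $\prod_{l\in I}\mu_l\le(2\kappa)^{K+1}$. Dividing the last display by the $K$-th power of this bound proves the lemma. ∎

The key lemma bounds a negative moment of the error, of order close to $d$.

**Lemma 3.** *Suppose $\sqrt d\ge2(K+3)^2\log_2(8\kappa)$, and put $m=n-K-1$ and $d_*=m(m-1)$. The output of every deterministic method making $K$ queries to (4) satisfies*

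$$\mathbb E\,\|\hat x-x^*\|^{-d_*}\le\big(300\,\rho^{-K}\big)^{d_*}.$$

In particular, the probability of reaching distance $\delta\rho^K$ is at most $(300\delta)^{d_*}$. Beyond the Chebyshev rate, a method does essentially no better than guessing a random point in a ball.

**Proof of Lemma 3.** The hypothesis gives $m\ge\sqrt d/2$, $m\ge K(K+1)\log_2(8\kappa)$ and $d_*\ge n$.

By Lemma 1, there are random polynomials $p_i$ of degree at most $K$ such that

$$\|g_0\|\,Q(x^*-\hat x)=\big(\lambda\Lambda^{-1}-p_0(\Lambda)\big)g_0-\sum_{i=1}^{K+1}p_i(\Lambda)g_i.$$

Let $g_i^{(l)}\in\mathbb R^n$ be the $l$-th block of $g_i$. Let $\xi_l$ be the squared distance from $g_0^{(l)}$ to the span of $g_1^{(l)},\dots,g_{K+1}^{(l)}$, and put $\omega_l=\xi_l/\|g_0\|^2$. Since $\Lambda$ is scalar on each block,

$$\|\hat x-x^*\|^2\ge\sum_{l=1}^nr_l^2\,\omega_l,\qquad r_l=\frac{\lambda}{a_l}-p_0(a_l).$$

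By the definition of $a_l$, we have $r_l=(1+\rho)^{-2}R(\mu_l)/\mu_l^K$ for a monic polynomial $R$ of degree $K+1$. Lemma 2 provides a set $I$ of size $m$ on which the geometric mean of the $|r_l|$ is at least

$$\tfrac14\rho^{K+1}(8\kappa)^{-K(K+1)/m}\ge\tau,\qquad\text{where }\tau=\rho^{K+1}/8.$$

The AM–GM inequality gives $\|\hat x-x^*\|^2\ge m\tau^2\prod_{l\in I}\omega_l^{1/m}$. Put $\alpha=(m-1)/2$, so that $d_*=2\alpha m$. The set $I$ is random, so we sum over its possible values:

$$\|\hat x-x^*\|^{-d_*}\le(m\tau^2)^{-d_*/2}\sum_{|I|=m}\ \prod_{l\in I}\omega_l^{-\alpha}.\tag{5}$$

Fix $I$ and condition on $g_1,\dots,g_{K+1}$. Almost surely, the $\xi_l$ are the squared norms of the projections of $g_0$ onto mutually orthogonal $m$-dimensional subspaces. They are therefore independent $\chi^2_m$ variables. Stirling's bound $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ yields

$$\mathbb E\,\xi_l^{-\alpha}=\frac{2^{-\alpha}\,\Gamma(1/2)}{\Gamma(m/2)}\le m^{-\alpha}e^{m/2}\le\Big(\frac{e^2}{m}\Big)^{\alpha}.$$

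The $\omega_l$ depend on $g_0$ only through its direction, so they are independent of $\|g_0\|$. Jensen's inequality gives $\mathbb E\|g_0\|^{-d_*}\ge d^{-d_*/2}$, and this expectation is finite because $d_*<d$. Consequently,

$$\mathbb E\prod_{l\in I}\omega_l^{-\alpha}=\frac{\mathbb E\prod_{l\in I}\xi_l^{-\alpha}}{\mathbb E\|g_0\|^{-d_*}}\le\Big(\frac{e^2d}{m}\Big)^{d_*/2}.$$

The sum in (5) has at most $2^n\le2^{d_*}$ terms. Using $\sqrt d\le2m$ and $\rho\ge1/3$, we conclude that

$$\mathbb E\,\|\hat x-x^*\|^{-d_*}\le\Big(\frac{2e\sqrt d}{m\tau}\Big)^{d_*}\le\Big(\frac{32e}{\rho^{K+1}}\Big)^{d_*}\le\big(300\rho^{-K}\big)^{d_*}.\qquad∎$$

We can now prove the lower bound.

**Proof of Theorem 2.** Draw $f$ from (4), and fix the seed and a round $t$. Each of the $2^M$ possible states $s$ determines a deterministic method with at most $K$ queries, whose output we call $\hat x_s$. However the actual state depends on $f$, the decision $x_{t+1}$ is one of these outputs. Lemma 3 therefore gives

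$$\mathbb E\|x_{t+1}-x^*\|^{-d_*}\le\sum_s\mathbb E\|\hat x_s-x^*\|^{-d_*}\le2^M\big(300\rho^{-K}\big)^{d_*}.$$

The same bound holds for $x_1$, which uses no queries. Strong convexity and Jensen's inequality for $u\mapsto u^{-2/d_*}$ now imply, for every $t$,

$$\mathbb E[f(x_t)-f(x^*)]\ge\frac\lambda2\,\mathbb E\|x_t-x^*\|^2\ge\frac{\lambda}{2\cdot300^2}\,4^{-M/d_*}\rho^{2K}.$$

It remains to replace $d_*$ by $d$. With $\eta=2(K+3)/\sqrt d\le1/2$, we have $d_*\ge(\sqrt d-K-3)^2\ge(1-\eta)d$. By (3),

$$M/d_*\le(1+2\eta)M/d\le M/d+1.$$

Each round thus contributes at least $\lambda\,4^{-M/d}\rho^{2K}/720000$ in expectation. Sum over $t$ and average over the seed. Some fixed $f$ then attains the claimed bound. ∎

### 3.3 Comparisons of Memory and Queries

Theorems 1 and 2 together determine the minimax regret.

**Corollary 1.** *Assume (3), $K\ge4\sqrt\kappa$ and $0\le V\le LT$. Over quadratic sequences satisfying Assumption 1 and $\mathcal V_T\le V$, the minimax expected regret of $(M,K)$-algorithms is within absolute constant factors of (2).*

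**Proof.** Only a lower bound of order $L+V$ remains, and it is standard. Take $f_t(x)=\frac L2\|x-\sigma_te_1\|^2$. Draw the signs $\sigma_t$ independently and uniformly in the first $j=1+\lfloor V/(4L)\rfloor$ rounds, and keep the last sign afterwards. Each sign change adds $4L$ to $\mathcal V_T$, so $\mathcal V_T\le V$. Each of the $j$ rounds costs at least $L/2$ in expectation. ∎

In this regime, regret $\mathcal O(L+\mathcal V_T)$ is attainable on quadratics if and only if

$$\frac Md+K\log_2\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ \ge\ \frac12\log_2\frac T\kappa-\mathcal O(1).\tag{6}$$

For large $\kappa$, one more query per round therefore saves about $2.89\,d/\sqrt\kappa$ bits. For general losses, (6) is still necessary. By Theorem 1, it becomes sufficient when its second term is replaced by $\lfloor K/(4\sqrt\kappa)\rfloor$.

The next two instances show that (6) follows neither from counting the digits of the decision nor from the classical hard instance.

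**Instance 1** (Low dimension). If the losses are quadratic and $K\ge d+1$, the queries determine $f_t$. The greedy strategy can then be run with $M=0$. Accurate decisions do not by themselves require memory, and Theorem 2 needs some condition on $d$.

**Instance 2** (The classical spectrum). In (4), replace $\Lambda$ by a matrix with $K+1$ distinct known eigenvalues, such as the alternation points of the degree-$K$ Chebyshev polynomial on $[\lambda,L]$. Some eigenvalue $a$ has multiplicity $r\le d/(K+1)$. Let $\Pi$ project onto its unknown eigenspace. Let $p$ be the polynomial of degree $K$ with $p(0)=1$ that vanishes at the other eigenvalues. From any vector $w$, the $K$ queries suffice to compute

$$x^*+p(A)(w-x^*)=x^*+p(a)\,\Pi(w-x^*).$$

Use the seed to draw $2^M$ independent candidates $w\sim\mathcal N(0,I/r)$. For $\delta\le1$, each satisfies $\|\Pi(w-x^*)\|\le\delta$ with probability at least

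$$(r/2\pi)^{r/2}e^{-2r}(2\delta/\sqrt r)^r\ge(\delta/10)^r.$$

Let $M\ge4r$, and let an adviser name the best candidate. With probability at least $1-1/e$, the distance to $x^*$ is then at most $10|p(a)|\,2^{-(K+1)M/d}$. On this instance bits and queries *multiply* in the exponent, whereas on (4) they only add.

## 4 Discussion

We give two further senses in which the warm start is necessary. Both use non-quadratic losses and are proved in Appendix B.

### 4.1 Extension to Every Dimension

Instance 1 is special to quadratics. For general losses, no finite $M$ and $K$ give sublinear regret, even when $d=1$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $d\ge1$ and $\kappa\ge4$. For every $(M,K)$-algorithm, some constant sequence satisfying Assumption 1 has*

$$\mathbb E[\text{D-Regret}_T]\ge\lambda T\,e^{-C(1+K+M/d)}.$$

In particular, guarantee (1) requires $K=\Omega(\log T)$ without memory. With a constant $K$ it requires $M=\Omega(d\log T)$.

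### 4.2 Extension to Real-valued States

OMGD itself carries $d$ real numbers, and we may ask whether fewer would do. One real number can encode arbitrarily many bits, so some regularity is needed. Call a deterministic algorithm *continuous with $D$ registers* if its state lies in $[0,1]^D$, and its queries, decision and next state depend continuously on the current state and on the answers received so far in the round.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds whenever $D<d$ and $\kappa\ge4$. For every continuous algorithm with $D$ registers and $K$ queries per round, and every $t\ge1$, some constant sequence $f,f,\dots$ satisfying Assumption 1 has*

$$f(x_{t+1})-f(x^*)\ge\lambda e^{-C(1+K)}.$$

**Remark 2.** OMGD is continuous with $d$ registers, and on constant sequences its error tends to zero uniformly. Thus $d$ is exactly the number of registers needed for uniform convergence. The function in Theorem 4 may depend on $t$, so the theorem bounds the worst-case error of each round and is not a regret bound.

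## 5 Conclusion

The best-of-three-worlds guarantee with a constant query budget cannot be obtained with essentially less memory than a rounded copy of the last decision. In high dimension, memory and queries contribute additively to the logarithm of the accuracy, and on quadratics their exchange rate is given exactly by (6).

Three questions remain open: the exact constant multiplying $K/\sqrt\kappa$ for non-quadratic losses, the dependence on $\kappa$ in dimensions below (3), and the joint rate in $M$ and $\mathcal V_T$ when $K<4\sqrt\kappa$.

## Appendix A. Proof of Theorem 1

We first construct $K$-query solvers which, from any $w$ in the unit ball, return $x\in\mathcal X$ with

$$f(x)-f(x^*)\le\gamma\,\frac\lambda2\|w-x^*\|^2,\qquad\gamma\le\frac14.\tag{7}$$

By strong convexity, (7) implies $\|x-x^*\|^2\le\gamma\|w-x^*\|^2$.

*General losses.* Started at $w\in\mathcal X$, the accelerated projected gradient method makes $j$ queries inside $\mathcal X$ and returns a feasible point with error at most $2L\|w-x^*\|^2/(j+1)^2$ (Tseng, 2008). Taking $j=\lfloor4\sqrt\kappa\rfloor$ gives (7) with $\gamma=1/4$. Running it $\lfloor K/(4\sqrt\kappa)\rfloor$ times in succession gives the stated $\gamma$.

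*Quadratic losses.* Let $A$ be the Hessian. One query gives $\nabla f(w)=A(w-x^*)$, and each further query near $w$ gives a product with $A$. So we can compute $x=x^*+p(A)(w-x^*)$ for any polynomial $p$ of degree at most $K$ with $p(0)=1$.

Let $j=\lceil\sqrt\kappa\rceil\le\frac32\sqrt\kappa$ and $p=p_1p_2$, with the following factors.

- Define $p_1$ by $p_1(L\sin^2\phi)=\frac{\sin(2j+1)\phi}{(2j+1)\sin\phi}$. It has degree $j$, and $a\,p_1(a)^2\le L/(2j+1)^2\le\lambda/4$ on $[0,L]$.
- Let $p_2$ be the Chebyshev polynomial of degree $K-j$ for $[\lambda,L]$, normalized by $p_2(0)=1$. It satisfies $|p_2|\le2\rho^{K-j}$ on that interval.

This yields (7) with $\gamma=\rho^{2(K-j)}$. For $\kappa\ge4$ we have $2/\sqrt\kappa\le\ln(1/\rho)\le2\ln3/\sqrt\kappa$, so $\gamma\le\min\{e^{-10},729\rho^{2K}\}$. Also $\|x-x^*\|\le2\sqrt\gamma\le1$, so $x\in\mathcal X$.

*Function variation bound.* Put $\Delta_t(x)=f_t(x)-f_t(x_t^*)$ and $\delta_t=\|x_t-x_t^*\|$. Projection onto the unit ball does not increase the distance to $x_t^*$, so $\|w_t-x_t^*\|\le\delta_t+\varepsilon$. By (7),

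$$\Delta_t(x_{t+1})\le\gamma\lambda(\delta_t^2+\varepsilon^2)\le\tfrac12\Delta_t(x_t)+\gamma\lambda\varepsilon^2.$$

Moreover, $\Delta_{t+1}\le\Delta_t+2\sup_{\mathcal X}|f_{t+1}-f_t|$ and $\Delta_1(x_1)\le L/2$. Summing and rearranging gives $\text{D-Regret}_T\le L+4\mathcal V_T+2\gamma\lambda\varepsilon^2T$.

*Path-length bounds.* We have $\delta_1\le1$ and

$$\delta_{t+1}\le\tfrac12\delta_t+\sqrt\gamma\,\varepsilon+\|x_{t+1}^*-x_t^*\|.$$

Minkowski's inequality gives $(\sum_t\delta_t^2)^{1/2}\le2(1+\varepsilon\sqrt{\gamma T}+\sqrt{\mathcal S_T})$. By smoothness,

$$\text{D-Regret}_T\le\frac L2\sum_t\delta_t^2\le6L(1+\gamma\varepsilon^2T+\mathcal S_T).$$

Finally, $\mathcal S_T\le2\mathcal P_T$ and $\varepsilon^2=9\cdot4^{-M/d}$. ∎

## Appendix B. Proofs of Theorems 3 and 4

Both proofs use nested perturbations of a quadratic. Versions with one hidden sign per level, and the argument that reveals levels one at a time, appear in the offline lower bounds of Dorn et al. (2026) and arXiv:2612.37288. Here each level hides a vector.

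Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $\|z\|\le1$, the Hessian of $y\mapsto\langle z,y\rangle\chi(\|y\|)$ has operator norm at most a constant $C_\chi$ that does not depend on $d$. Let $q=\min\{1/6,1/(4C_\chi)\}$.

Given vectors $z_1,\dots,z_N$ of norm at most $1$, put $c_0=0$ and $c_l=c_{l-1}+2q^lz_l$. Let $U_l$ be the open ball of radius $q^l$ around $c_l$, and define

$$f_z(x)=\lambda\|x\|^2-4\lambda\sum_{l=1}^Nq^l\,\langle z_l,x-c_{l-1}\rangle\,\chi\Big(\frac{\|x-c_{l-1}\|}{q^{l-1}}\Big).$$

Since $3q\le1/2$, the ball $U_l$ lies within distance $q^{l-1}/2$ of $c_{l-1}$. This has three consequences.

1. The Hessian of the $l$-th perturbation has norm at most $4\lambda qC_\chi\le\lambda$. It is nonzero only where $q^{l-1}/2<\|x-c_{l-1}\|<q^{l-1}$, and these shells are disjoint. Hence $\lambda I\preceq\nabla^2f_z\preceq3\lambda I$.
2. On $U_N$ the gradient is $2\lambda(x-c_N)$. So $x^*=c_N\in U_0$, Assumption 1 holds, and every point outside $U_N$ has error at least $\lambda q^{2N}/2$.
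3. The answer to a query outside $U_l$ depends only on $z_1,\dots,z_l$.

**Proof of Theorem 3.** Let $N=3(K+1)+\lceil(M+1)/d\rceil$, and draw the $z_l$ independently and uniformly from the unit ball. Fix the seed, a round and a state. Let $y_1,\dots,y_K$ be the queries and $y_{K+1}$ the output.

Put $\ell_0=0$. Let $\ell_i$ be the least $l\in\{\ell_{i-1},\dots,N\}$ with $y_i\notin U_l$, or $N$ if there is none. By property 3, the vectors $z_1,\dots,z_{\ell_i}$ determine the first $i$ answers and hence $y_{i+1}$. Each $\ell_i$ is a stopping time, so the later vectors remain independent and uniform given this history.

Condition on the history up to $\ell=\ell_{i-1}$, and let $j\ge2$. The event $\ell_i-\ell\ge j$ requires $y_i\in U_{\ell+j-1}$. Given all vectors except $z_{\ell+1}$, the center of that ball is uniform in a ball of radius $2q^{\ell+1}$. The event therefore has probability at most $q^{(j-2)d}$. With $\beta=q^{-d/2}\ge2^d$,

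$$\mathbb E\big[\beta^{\ell_i-\ell_{i-1}}\mid\text{history}\big]\le\beta^2\sum_{k\ge0}\beta^{-k}\le\beta^3.$$

Markov's inequality now gives

$$\Pr(y_{K+1}\in U_N)\le\Pr(\ell_{K+1}=N)\le\beta^{3(K+1)-N}\le2^{-M-1}.$$

By a union bound over the states, each decision lies outside $U_N$ with probability at least $1/2$. The expected regret is thus at least $\lambda Tq^{2N}/4$, where $N\le3K+5+M/d$. Averaging over the seed and fixing $z$ completes the proof. ∎

**Proof of Theorem 4.** Let $N=K+1$. We construct continuous unit vectors $z_1(s),\dots,z_N(s)$ for $s\in[0,1]^D$ with the following property. When round $t$ is run on $f_{z(s)}$ from state $s$, its $l$-th query $y_l(s)$ lies outside $U_l$. The decision counts as query $N$.

Suppose $z_1,\dots,z_{l-1}$ have been constructed. By property 3, they determine the first $l-1$ answers. Hence $y_l(s)$ is continuous and does not depend on later choices.

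Approximate $s\mapsto y_l(s)-c_{l-1}(s)$ uniformly within $q^l/2$ by a polynomial map. Its image has measure zero because $D<d$. A translation of length less than $q^l/2$ therefore gives a continuous map $h$ that never vanishes and satisfies $\|h-(y_l-c_{l-1})\|\le q^l$. Set $z_l=-h/\|h\|$. Then

$$\|y_l-c_l\|\ge\|h\|+2q^l-q^l>q^l,$$

which completes the induction.

Let $\Phi(z)$ be the state that the algorithm reaches at the start of round $t$ on the constant sequence $f_z$. The map $\Phi$ is continuous, because $f_z(x)$ and $\nabla f_z(x)$ are jointly continuous in $(z,x)$. By Brouwer's theorem, some $s$ satisfies $s=\Phi(z(s))$. On the constant sequence $f_{z(s)}$, the algorithm enters round $t$ in exactly this state. Hence $x_{t+1}\notin U_N$, and its error is at least $\lambda q^{2(K+1)}/2$. ∎
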